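# Robustness Versus Sparsity in Large-Margin Classification with Missing Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier can use only the features that we chose to measure, and some of these may turn out to be missing. We ask how many features must be kept so that a linear classifier, refitted to the ones that remain, retains its margin on $m$ training examples after any $N$ features are deleted. The kept features may be rescaled within a fixed total. When $N=0$, at most $m+2$ features are needed under every $L_q$ regularizer. We show that under deletion the worst-case answer depends sharply on $q$. First, fix $q>1$ and allow a constant-factor loss of margin. Up to logarithmic factors, the answer is $Nm$ if $q\ge2$, and it is $Nm^{q/(2q-2)}$ if $q<2$ and $N\ge q/(2q-2)$. Second, preserving the $L_1$ margin exactly takes $\Theta\big(\binom{m+N}{N+1}\big)$ features for $1\le N<m$. For growing $N\le m/8$, polynomially many features can guarantee this margin only up to a factor $\Omega(\sqrt{m/\log m})$. As a by-product, we determine the largest size of a minimal positive $k$-spanning set in $\mathbb R^d$, for $2\le k\le d$, up to an absolute constant.

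## 1. Introduction

The designer of a classification system usually has many more candidate features than the system can afford to measure. Training therefore produces a list of features as well as a classifier, and only the listed features are collected afterwards. A short list is cheap, but it leaves little in reserve when a measurement fails.

For example, suppose that a clinic must choose a panel of tests from a large catalogue. For any given patient, a few tests on the panel may return no result. The clinic knows which results are missing, and can apply a classifier that was fitted to the others. It cannot go back and order tests outside the panel. How long must the panel be, if it is to separate the training data about as well as the whole catalogue does, whichever tests fail?

Dekel and Shamir (2008) studied linear classification when an adversary deletes features at classification time. They argued for $L_\infty$ regularization, which favors dense classifiers, and they closed by proposing the trade-off between robustness and sparsity as a subject for further study. In this paper we determine this trade-off for the hard margin on a training set, against an adversary that deletes at most $N$ features. If one weight vector must serve for all deletions, as in their work, a short argument shows that the number of features needed grows linearly with $N$ at any given margin (Sec. 2.2). Our main results concern the clinic's situation, where the weights may depend on which features are missing.

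The table gives the worst-case number of features needed to preserve the $L_q$ margin on $m$ examples up to a constant factor. Here $q$ is fixed, $r=q/(q-1)$, and a tilde hides logarithmic factors. The kept features may be rescaled, subject to a fixed total.

| Regularizer | No deletion | $N\ge1$ deletions |
|---|---|---|
| $2\le q\le\infty$ | $\Theta(m)$ | $\tilde\Theta(Nm)$ |
| $1<q<2$ | $\Theta(m)$ | $\tilde\Theta(Nm^{r/2})$, for $N\ge r/2$ |
| $q=1$ | $\Theta(m)$ | $(m/N)^{\Theta(N)}$, for $N\le m/8$ |

The order of the rows is the reverse of what one might expect. Under $L_1$ regularization each individual classifier can be chosen to use at most $m$ features, yet the classifiers for different deletions may need exponentially many features between them. The regularizers that favor dense classifiers always allow a panel of size nearly linear in $m$ and in $N$. The transition occurs at $q=2$.

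The lower bounds are the main contribution. Without deletion, preserving the margin means preserving the solution of one convex program, and Carathéodory's theorem does this cheaply. With deletion, the adversary can use its choice of features to write down a message. We construct a training set whose margin problem encodes this message with an error-correcting code, so that each message requires features of its own.

### 1.1. Related Work

Worst-case feature deletion was studied by Globerson and Roweis (2006) and by Dekel and Shamir (2008). Fitting a separate model to each pattern of missing features is known as the reduced-model approach (Saar-Tsechansky & Provost, 2007). Without deletion, Shalev-Shwartz and Srebro (2008) sparsify predictors of small $L_1$ norm, and Paul et al. (2014) preserve the SVM margin with a small set of rescaled features.

Fault-tolerant selection has been studied for matroid bases (Bentert et al., 2025) and for spectral sparsifiers of graphs (Zhu et al., 2019). The latter is the closest precedent for our upper bound at $q=2$. Our upper bounds adapt known tools: Lewis-weight sampling (Bourgain et al., 1989; Cohen & Peng, 2015), the reweighting idea of Cohen et al. (2015), peeling (Agarwal et al., 2008), tensor powers (Barvinok, 2014), and the set-pair method of Tuza (1985). Montejano and Oliveros (2011) applied bounds of the last kind to Helly's and Carathéodory's theorems with deletions.

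The exponent $r/2$ is familiar from lower bounds for approximating an $L_r$ norm on an entire subspace (Li et al., 2021), and we borrow the use of nearly orthogonal vectors from that literature. Those bounds concern summaries that must be accurate in every direction. Ours apply even when a single number, the worst-case margin, has to be preserved from one side. Simulating a circuit by linear constraints is also a standard device (Yannakakis, 1991).

Finally, Marcus (1981) studied how large a minimal positive $k$-spanning set in $\mathbb R^d$ can be. For $k=2$ the order is $d^2$ (see Wotzlaw & Ziegler, 2011), and Wotzlaw (2009) gave upper bounds for general $k$. We know of no earlier matching lower bound for $k\ge3$.

## 2. A Feature Selection Formulation

We write $[n]$ for $\{1,\dots,n\}$ and $\Delta$ for the set of probability vectors in $\mathbb R^m$. Given $q\in[1,\infty]$, we define $r$ by $1/q+1/r=1$.

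### 2.1. Margins After Deletion

The training set consists of examples $(\mathbf x_i,y_i)\in[-1,1]^n\times\{\pm1\}$ for $i\in[m]$. We identify feature $j$ with the vector $\mathbf a_j=(y_ix_{i,j})_{i\in[m]}$. We omit the bias term, whose role can be played by a constant feature.

A *scale vector* is a vector $\boldsymbol\lambda\ge0$ with $\sum_j\lambda_j\le1$. Let $\|\mathbf w\|_{q,\boldsymbol\lambda}=(\sum_j\lambda_j|w_j|^q)^{1/q}$, which for $q=\infty$ means the maximum of $|w_j|$ over the support of $\boldsymbol\lambda$. The margin after deleting a set $D\subseteq[n]$ is

$$\mu(\boldsymbol\lambda,D)=\max_{\|\mathbf w\|_{q,\boldsymbol\lambda}\le1}\ \min_{i\in[m]}\ y_i\sum_{j\notin D}\lambda_jw_jx_{i,j}. \tag{1}$$

For uniform scales this is the usual $L_q$ margin, multiplied by $n^{-1/r}$. Rescaling lets one feature stand in for many similar ones, which is unavoidable when $q>1$. The bound on the total keeps margins comparable, since it ensures $\sum_j\lambda_j|w_j|\le1$. When $q=1$, only the support of $\boldsymbol\lambda$ matters. The scales do not affect the adversary's budget.

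By the minimax theorem and Hölder's inequality,

$$\mu(\boldsymbol\lambda,D)=\min_{\mathbf p\in\Delta}\Big(\sum_{j\notin D}\lambda_j|\mathbf p\cdot\mathbf a_j|^r\Big)^{1/r}. \tag{2}$$

For $r=\infty$, the quantity being minimized is the largest $|\mathbf p\cdot\mathbf a_j|$ among the surviving features in the support.

Given $t\ge1$, an *$(N,t)$-selection* is a scale vector $\boldsymbol\lambda'$, supported within the support of $\boldsymbol\lambda$, such that

$$\mu(\boldsymbol\lambda',D)\ge\mu(\boldsymbol\lambda,D)/t\qquad\text{for all } |D|\le N. \tag{3}$$

Its size is the number of its nonzero entries. Let $s_q(m,N,t)$ be the smallest $s$ such that every training set of $m$ examples, with any number of features and any scales, has an $(N,t)$-selection of size at most $s$.

**Theorem 1.** *Fix $q\in(1,\infty]$ and $t>1$, and let $\rho=\max\{1,r/2\}$. There are constants $c,C>0$, depending only on $q$ and $t$, such that for all $m\ge2$ and $N\ge\rho$,*

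$$c\,N\,(m/\log m)^{\rho}\ \le\ s_q(m,N,t)\ \le\ C\,N\,m^{\rho}\log^C(mN).$$

*The upper bound holds for all $N\ge1$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) If $1\le N<m$, then $\frac1{81}\binom{m+N}{N+1}\le s_1(m,N,1)\le2\binom{m+N}{N+1}$.*

*(b) If $1\le N\le m/8$ and $t\ge1$, then $s_1(m,N,t)\ge\min\{(m/4N)^N,\ 2^{\lfloor cm/t^2\rfloor}\}$.*

*(c) If $t\ge3$, then $s_1(m,N,t)\le(N+1)\,t^{4\lceil4m/t^2\rceil}$.*

When $N\le m/8$ grows with $m$, part (b) shows that selections of polynomial size require $t=\Omega(\sqrt{m/\log m})$. Part (c) shows that $16(N+1)m^2$ features suffice for $t=2\sqrt m$.

All of our lower bounds hold under a weaker requirement than Eq. (3), namely

$$\min_{|D|\le N}\mu(\boldsymbol\lambda',D)\ \ge\ \tfrac1t\min_{|D|\le N}\mu(\boldsymbol\lambda,D). \tag{4}$$

They use uniform scales, and their worst-case margins are at least inverse polynomial in $m$ and $N$.

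One such bound is immediate. Give each example $N+1$ features that equal its label on that example and vanish on the others. The worst-case margin is positive, and it drops to zero if any feature is left out. Hence, for all $q$ and $t$,

$$s_q(m,N,t)\ge(N+1)m. \tag{5}$$

### 2.2. A Single Weight Vector

Before proving the theorems, we treat the case where the weights cannot depend on $D$. Here the regularizer makes no difference.

**Proposition 1.** *Let $\|\mathbf w\|_{q,\boldsymbol\lambda}\le1$, and suppose that $y_i\sum_{j\notin D}\lambda_jw_jx_{i,j}\ge\gamma>0$ for all $i$ and all $|D|\le N$. For every $\epsilon\in(0,1)$ there is a scale vector $\boldsymbol\lambda'$ with at most $m+2+2N/(\epsilon\gamma)$ nonzero entries, for which the same conditions hold with $(1-\epsilon)\gamma$ in place of $\gamma$. If $N=0$, no margin is lost, so $s_q(m,0,1)\le m+2$.*

*Proof.* Consider the $m+2$ linear quantities $\sum_j\lambda_jw_j\mathbf a_j$, $\sum_j\lambda_j$ and $\sum_j\lambda_j|w_j|^q$, omitting the last if $q=\infty$. The nonnegative vectors on the support of $\boldsymbol\lambda$ that preserve these quantities form a polytope, and a vertex has at most $m+2$ nonzero entries. This settles the case $N=0$.

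For $N\ge1$, set $\tau=\epsilon\gamma/N$ and $\kappa_j=\tau/\max\{1,|w_j|\}$. Call $j$ heavy if $\lambda_j\ge\kappa_j$, and light otherwise. Fix the heavy entries, restrict each light entry to $[0,\kappa_j]$, and let $\boldsymbol\lambda'$ be a vertex of the resulting polytope. All but $m+2$ of its entries are zero or at least $\kappa_j$. Since $\sum_j\lambda'_j\max\{1,|w_j|\}\le2$, at most $2/\tau$ entries are at least $\kappa_j$. Deleting heavy features has the same effect as before, and deleting a light feature costs at most $\tau$. ∎

The order $N/\gamma$ is necessary. Take $\gamma\le1/8$ and two examples, with half of the features equal to $(1,4\gamma-1)$ and half equal to $(4\gamma-1,1)$. For large $n$, uniform weights have margin at least $\gamma$ after $N$ deletions. Now take any coefficient vector $\mathbf u$ with $s$ nonzero entries. Its two signed scores sum to at most $4\gamma\|\mathbf u\|_1$. Feature $j$ contributes at least $|u_j|/2$ to one of the two scores, so the adversary can lower their sum by $\min\{1,N/s\}\|\mathbf u\|_1/2$. Both scores stay positive only if $s>N/(8\gamma)$.

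### 2.3. A Polynomial Selection

We now prove the upper bound in Thm. 1. We use the following known properties of Lewis weights. Part (ii) is a coarse form of Theorem 7.1 of Cohen and Peng (2015), which builds on work of Bourgain et al. (1989) and Talagrand (1990; 1995).

**Lemma 1.** *Fix $r\in[1,\infty)$ and let $\rho=\max\{1,r/2\}$. There is a constant $C_r$ with the following property. For any finite family of nonzero vectors $\mathbf b_j\in\mathbb R^m$, there are numbers $\omega_j>0$ with $\sum_j\omega_j\le m$ such that:*

*(i) $|\mathbf p\cdot\mathbf b_j|^r\le m^{\rho-1}\omega_j\sum_i|\mathbf p\cdot\mathbf b_i|^r$ for all $j$ and $\mathbf p$.*

*(ii) Let $\epsilon\in(0,1/2]$ and $T\ge C_rm^\rho(\log(2T)/\epsilon)^{C_r}$. Draw $T$ indices independently from a distribution with $\pi_j\ge\omega_j/(3m)$, and let $X_j$ count the draws of $j$. With probability at least $0.9$, for all $\mathbf p$,*
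$$\sum_j\frac{X_j}{T\pi_j}|\mathbf p\cdot\mathbf b_j|^r\ge(1-\epsilon)\sum_j|\mathbf p\cdot\mathbf b_j|^r.$$

Sampling alone is not enough. The adversary may delete the features that dominate this sum, or the sampled features that received large multipliers. We therefore first set aside a small collection of features, so that each of the others is negligible after any deletion.

*Proof of the upper bound in Theorem 1.* Discard the features with $\lambda_j=0$ or $\mathbf a_j=0$. Put

$$f_j(\mathbf p)=\lambda_j|\mathbf p\cdot\mathbf a_j|^r,\qquad F_D=\sum_{j\notin D}f_j,\qquad \epsilon=\frac{1-1/t}{14},\qquad\theta=\frac\epsilon N.$$

We only need to consider the sets $D$ with $|D|\le N$ and $\mu(\boldsymbol\lambda,D)>0$. Let $\eta>0$ be the smallest value of $\mu(\boldsymbol\lambda,D)^r$ among them.

For $\mathbf u\in[0,1]^n$, let $\Psi_{\mathbf u}=\eta+\sum_ju_jf_j$. The set of $\mathbf u$ satisfying $u_jf_j\le\theta\Psi_{\mathbf u}$ on $\Delta$ for all $j$ is compact and contains $0$. Choose $\mathbf u$ in this set to maximize $\sum_ju_j$. Write $\Psi=\Psi_{\mathbf u}$ and $\sigma_j=\max_\Delta u_jf_j/\Psi$, so that $\sigma_j\le\theta$.

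Let $H=\{j:u_j<1\}$. Every $j\in H$ has $\sigma_j=\theta$, because otherwise we could increase $u_j$ slightly without violating any constraint. On $\Delta$ we have $\eta=|\mathbf p\cdot\eta^{1/r}\mathbf 1|^r$, so Lemma 1(i) gives $\sum_j\sigma_j\le m^\rho$. Therefore $|H|\le Nm^\rho/\epsilon$. Moreover, for every relevant $D$ we have $\Psi\le\eta+F_D+N\theta\Psi\le2F_D+\epsilon\Psi$, and so

$$\Psi\le4F_D\quad\text{on }\Delta. \tag{6}$$

We keep the features in $H$ and sample from the set $I$ of remaining features, if there are any. Let $\omega_j$ be given by Lemma 1 for the vectors $\lambda_j^{1/r}\mathbf a_j$, $j\in I$. Let $\pi$ be the average of the three distributions on $I$ proportional to $\omega_j$, $\sigma_j$ and $\lambda_j$. Then $\pi_j$ is at least each of $\omega_j/(3m)$, $\sigma_j/(3m^\rho)$ and $\lambda_j/3$.

Choose $T=O(Nm^\rho\log^C(mN))$ large enough for Lemma 1(ii), and such that $T\ge30/\epsilon^2$ and $T\ge3Lm^\rho/\theta$, where $L=\log_2(20T)$. Draw $T$ indices. Set $k_j=X_j/(T\pi_j)$ on $I$ and $k_j=1$ on $H$. Each of the following events has probability at least $0.9$.

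1. $\sum_Ik_jf_j\ge(1-\epsilon)\sum_If_j$ on $\Delta$. This is Lemma 1(ii).
2. $\sum_jk_j\lambda_j\le1+\epsilon$. The sum has mean at most $1$ and variance at most $\sum_I\lambda_j^2/(T\pi_j)\le3/T$, so Chebyshev's inequality applies.
3. $X_j\le2T\pi_j+L$ for all $j\in I$. With $\nu=T\pi_j$, Markov's inequality for $2^{X_j}-1$ bounds the failure probability for $j$ by $(e^\nu-1)/(2^{2\nu+L}-1)\le\nu2^{1-L}$. These bounds sum to $0.1$.

Fix an outcome in which all three events occur. For $j\in I$ we have $f_j\le\sigma_j\Psi$, so

$$k_jf_j\le\Big(2+\frac L{T\pi_j}\Big)\sigma_j\Psi\le\Big(2\theta+\frac{3Lm^\rho}T\Big)\Psi\le3\theta\Psi.$$

Combining this with the first event and Eq. (6),

$$\sum_{j\notin D}k_jf_j\ge(1-\epsilon)F_D-3N\theta\Psi\ge(1-13\epsilon)F_D.$$

The vector $\lambda'_j=k_j\lambda_j/(1+\epsilon)$ is a scale vector with at most $|H|+T$ nonzero entries. By Eq. (2), $\mu(\boldsymbol\lambda',D)\ge(1-14\epsilon)^{1/r}\mu(\boldsymbol\lambda,D)\ge\mu(\boldsymbol\lambda,D)/t$. ∎

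## 3. Forcing Large Selections with Codes

The lower bound in Thm. 1 and part (b) of Thm. 2 come from one construction.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $q\in[1,\infty]$ and $t\ge1$, and let the integers $k\ge1$ and $1\le B\le N$ satisfy*

$$B\,2^{\lceil k/B\rceil}+C_0\,k\,t^2\,4^{k/r}\le m. \tag{7}$$

*Then there is a training set of $m$ examples, with uniform scales and worst-case margin at least $(mN)^{-O(1)}$, such that every scale vector satisfying Eq. (4) has at least $2^k\lfloor(N+1)/(B+1)\rfloor$ nonzero entries.*

The idea is to view the vector $\mathbf p$ in Eq. (2) as a proposed run of a circuit. Most features check that the run is consistent. The adversary chooses the input of the circuit by deleting the checks that forbid it. The circuit outputs a codeword, and only the features dedicated to that codeword correlate well with it.

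### 3.1. Nearly Orthogonal Codewords

Every gate will cost us four examples, so we need a code with a small encoder. Circuits have fan-in two and arbitrary gates, and bits take the values $\pm1$. The *correlation* of two words is the average of their coordinatewise products.

**Lemma 2.** *For $k\ge1$ and $\epsilon\in(0,1/2]$, there is a circuit with $O(k/\epsilon^2)$ gates and depth $O(\log(k/\epsilon))$ that computes a map $\Phi:\{\pm1\}^k\to\{\pm1\}^L$, in which distinct inputs have outputs with correlation in $[-\epsilon,\epsilon]$.*

*Proof.* Spielman (1996) constructed binary codes of constant rate and constant relative distance, with encoders of linear size and logarithmic depth. Take such a code and double its length with constant coordinates. All correlations between distinct codewords then lie in $[0,\beta_0]$, for an absolute constant $\beta_0<1$.

We now reduce the correlations by the standard method of taking random products. Suppose that they are bounded in absolute value by $\beta\in(\epsilon,\beta_0]$. Set $\beta'=\max\{\beta^{3/2},\epsilon\}$ and $\eta=\beta'-\beta^2$, so that $\eta\ge(1-\sqrt{\beta_0})\beta'$. Form $\lceil4k/\eta^2\rceil$ new coordinates, each the product of two independent, uniformly chosen old coordinates.

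For a fixed pair of inputs, the new correlation is an average of independent signs whose mean is the square of the old correlation. By Hoeffding's inequality and a union bound over fewer than $4^k/2$ pairs, some choice makes all new correlations at most $\beta'$ in absolute value. This step adds one layer of $O(k/\beta'^2)$ gates. Except at the last step, $\beta'\le\sqrt{\beta_0}\,\beta$. So there are $O(\log(1/\epsilon))$ steps, and their sizes sum to $O(k/\epsilon^2)$. ∎

### 3.2. Converting a Circuit to a Training Set

*Proof of Theorem 3.* Apply Lemma 2 with $\epsilon=2^{-k/r}/(10t)$. Let $d$ be the depth of the circuit and let $h_1,\dots,h_L$ be its output wires. Split the $k$ input bits into $B$ blocks of at most $\lceil k/B\rceil$ bits each. A block may be empty, in which case it has one possible assignment.

**The examples.** The examples are arranged in groups. Each block has a group with one example for each assignment to its bits. Each gate has a group with one example for each of the four assignments to its two input slots. Let $G$ be the number of groups. By Eq. (7), for a suitable $C_0$ there are at most $m$ examples, and $d=O(\log m)$. Repeating an example changes no margin, so we may ignore any shortfall.

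Each wire $h$ belongs to one group, namely that of its block or of the gate that produces it. Every example $e$ in this group gives the wire a value $h(e)\in\{\pm1\}$. Define $\varphi_h(\mathbf p)=\sum_ep_eh(e)$, where the sum is over the group. For a gate $g$ and a slot $i\in\{1,2\}$, define $\psi_{g,i}(\mathbf p)$ in the same way, using the values that the examples of $g$ assign to slot $i$.

**The features.** Let $\ell+1=\lfloor(N+1)/(B+1)\rfloor$. Then $B(\ell+1)\le N-\ell$, so we can choose integers $c_1,\dots,c_B\ge\ell+1$ whose sum is $N-\ell$. Set

$$R=2m(N+1),\qquad\tau=\frac1{2^{d+2}(m+4)G},\qquad\delta=\frac\tau R.$$

We specify each feature by the linear function $\mathbf p\mapsto\mathbf p\cdot\mathbf a_j$. The labels can be arbitrary.

- *Balance features.* For each group, take $N+1$ copies of the mass of that group minus $\frac1G\sum_ep_e$.
- *Wiring features.* For each slot $(g,i)$, fed by a wire $h$, take $N+1$ copies of $\psi_{g,i}-\varphi_h$.
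- *Symbol features.* For each example $e$ in the group of block $b$, take $c_b$ copies of $p_e$.
- *Decoding features.* For each $\mathbf z\in\{\pm1\}^k$, take $R$ copies of $\frac\delta L\sum_{l}\Phi_l(\mathbf z)\varphi_{h_l}$.

All coefficients lie in $[-1,1]$. We call the features of the first three kinds *checks*. There are at most $R$ checks, so $n\le2^{k+1}R$. The scales are $\lambda_j=1/n$.

**The margin of the full set.** We claim that for every $|D|\le N$,

$$\mu(\boldsymbol\lambda,D)\ge2^{-k/r}\frac{\delta}{8G}. \tag{8}$$

Fix $\mathbf p\in\Delta$. If a surviving check has absolute value more than $\tau$, then the expression minimized in Eq. (2) is at least $n^{-1/r}\tau\ge2^{-k/r}\delta/2$, which is enough. So assume that every surviving check has absolute value at most $\tau$. Every balance and wiring feature has a surviving copy. In particular, every group has mass within $\tau$ of $1/G$.

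Call an example of a block *free* if all copies of its symbol feature are deleted. The other examples of a block have total mass at most $m\tau<1/G-\tau$, so every block has a free example. Freeing one example in each block uses $N-\ell$ deletions. The remaining $\ell$ deletions cannot free another, because $c_b>\ell$. Thus each block has exactly one free example, and together these specify an input $\mathbf z$.

In each group, exactly one example agrees with the run of the circuit on $\mathbf z$. Call the mass of the other examples the *error* of the group. A block has error at most $m\tau$. Let $h(\mathbf z)$ be the value of wire $h$ in this run, and let $E_h$ be the error of its group. Then

$$h(\mathbf z)\varphi_h(\mathbf p)\ge1/G-\tau-2E_h. \tag{9}$$

Suppose that $h$ feeds slot $i$ of gate $g$. Let $W$ be the mass of the examples of $g$ that assign the wrong value to this slot. Then $h(\mathbf z)\psi_{g,i}(\mathbf p)\le1/G+\tau-2W$. The wiring feature and Eq. (9) give $2W\le3\tau+2E_h$.

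Summing over the two slots, the error of a gate is at most $3\tau$ plus the errors of the two groups that feed it. By induction on depth, every group has error at most $2^d(m+3)\tau$. By the choice of $\tau$, the right-hand side of Eq. (9) is at least $1/(2G)$ for every wire.

Consequently, each decoding feature of $\mathbf z$ has value at least $\delta/(2G)$. At least $R/2$ of these features survive, and their total scale is at least $2^{-(k+2)}$. The expression in Eq. (2) is therefore at least $2^{-(k+2)/r}\delta/(2G)$. This proves Eq. (8). Its right-hand side is at least $(mN)^{-O(1)}$, because $4^{k/r}\le m$ and $d=O(\log m)$.

**The margin of a small selection.** Suppose that for some $\mathbf z$, the support of $\boldsymbol\lambda'$ contains at most $\ell$ decoding features of $\mathbf z$. Let $D$ consist of these features and of the $N-\ell$ symbol features that correspond to $\mathbf z$. Let $\mathbf p$ put mass $1/G$ on the example of each group that agrees with the run on $\mathbf z$.

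Every surviving check vanishes at $\mathbf p$. A decoding feature of $\mathbf z'\ne\mathbf z$ equals $\delta/G$ times the correlation of $\Phi(\mathbf z)$ and $\Phi(\mathbf z')$. Since $\sum_j\lambda'_j\le1$, Eq. (2) gives

$$\mu(\boldsymbol\lambda',D)\le\frac{\epsilon\delta}G=2^{-k/r}\frac{\delta}{10\,tG}.$$

In view of Eq. (8), this violates Eq. (4). Hence $\boldsymbol\lambda'$ must keep at least $\ell+1$ decoding features for each of the $2^k$ inputs. ∎

It remains to choose the parameters.

*Proof of the lower bound in Theorem 1.* For $q\ge2$, use Eq. (5). For $q<2$, take

$$B=\lceil r/2\rceil\le N,\qquad k=\Big\lfloor\frac r2\log_2\frac m{C_1\log m}\Big\rfloor.$$

Then $4^{k/r}\le m/(C_1\log m)$ and $2^{\lceil k/B\rceil}\le2\cdot4^{k/r}$. So Eq. (7) holds when $C_1$ is large enough in terms of $r$ and $t$, and Thm. 3 gives $\Omega(N(m/\log m)^{r/2})$ features. If $k<1$, then $m$ is bounded by a constant and Eq. (5) suffices. ∎

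*Proof of Theorem 2(b).* Here $4^{k/r}=1$. Take $B=N$, and let $k$ be the smaller of $N\lfloor\log_2(m/2N)\rfloor$ and $\lfloor m/(2C_0t^2)\rfloor$. If $k=0$ there is nothing to prove. Otherwise each term on the left of Eq. (7) is at most $m/2$, and Thm. 3 gives $2^k$ features. ∎

## 4. Selecting Features for the $L_1$ Margin

We now prove the remaining parts of Thm. 2. Throughout this section $q=1$, so a selection is simply a set of features.

### 4.1. Two Upper Bounds

We require a lemma on pairs of sets. It is Tuza's (1985) argument, applied to the skew form of Bollobás's theorem.

**Lemma 3.** *Let $(B_i,D_i)$ be a sequence of pairs of disjoint sets with $|B_i|\le m$ and $|D_i|\le N$, such that $B_i\cap D_j\ne\emptyset$ whenever $i<j$. Then $|\bigcup_iB_i|<\binom{m+N+1}{N+1}$.*

*Proof.* Any such sequence has at most $\binom{m+N}N$ pairs (Frankl, 1982). We show by induction on $m$ that the union has size at most $\sum_{a=1}^m\binom{a+N}N=\binom{m+N+1}{N+1}-1$. The case $m=0$ is trivial.

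Pass to a minimal subsequence with the same union. Each $B_i$ now has an element $e_i$ that lies in no other $B_j$, and there are at most $\binom{m+N}N$ of these elements. Let $B_i'=B_i\setminus\{e_i\}$, and pass again to a minimal subsequence, this time preserving $\bigcup_iB'_i$. No remaining $B'_i$ is contained in another.

Form $D'_j$ from $D_j$ as follows. For each remaining $i<j$ with $e_i\in D_j$, replace $e_i$ by an element of $B'_i\setminus B'_j$. The pairs $(B'_i,D'_i)$ satisfy the hypotheses with $m-1$ in place of $m$, which completes the induction. ∎

*Proof of the upper bound in Theorem 2(a).* If $\mu(\boldsymbol\lambda,D)>0$, then some optimal classifier for $D$ uses at most $m$ features. Indeed, we may take a basic solution of the linear program that minimizes $\|\mathbf u\|_1$ subject to $\sum_{j\notin D}u_j\mathbf a_j\ge\mathbf 1$.

Go through these sets $D$ in order of nonincreasing margin. If a previously recorded support is disjoint from $D$, it already achieves margin at least $\mu(\boldsymbol\lambda,D)$. Otherwise, record $D$ together with an optimal support $B$ of size at most $m$. The recorded pairs satisfy Lemma 3, and the union of the supports is an $(N,1)$-selection. Finally, $\binom{m+N+1}{N+1}\le2\binom{m+N}{N+1}$ when $N<m$. ∎

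*Proof of Theorem 2(c).* We first use the tensor-power idea of Barvinok (2014). Let $k=\lceil4m/t^2\rceil$. For any set of features, the tensors $\mathbf a_j^{\otimes k}$ span a space of dimension $d\le(e(1+m/k))^k\le t^{2k}$, where the last step uses $t\ge3$.

By John's (1948) theorem, at most $d^2$ of these tensors suffice to approximate the largest absolute value of every linear functional within a factor $\sqrt d$. Apply this to the functionals $\mathbf p^{\otimes k}$ and take $k$-th roots. We obtain at most $t^{4k}$ features that approximate $\max_j|\mathbf p\cdot\mathbf a_j|$ within a factor $t$, for every $\mathbf p$.

Extract such a set, remove it, and repeat, for $N+1$ layers in total. Any $D$ with $|D|\le N$ misses some layer. Given $\mathbf p$, the best surviving feature either lies in an earlier layer, and so was selected, or is approximated within a factor $t$ by the layer that $D$ misses. Eq. (2) completes the proof. ∎

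### 4.2. A Matching Construction

The next lemma realizes geometrically a pattern known for abstract hypergraphs (Tuza, 1985), in which many sets over a small common base each receive elements of their own.

**Lemma 4.** *For $1\le N<m$, there is a finite multiset of affine functions on $\mathbb R^{m-1}$ with two properties. At every point, at least $N+1$ of the functions are positive. At least $\frac1{81}\binom{m+N}{N+1}$ of the functions are essential, meaning that each is positive at some point where exactly $N+1$ are positive.*

*Proof.* Let $h=\lceil m/(2N+2)\rceil$, so that $h\le m/2$. Define

$$X=\Big\{(n_1^2,\dots,n_{m-h}^2):\ n_i\in\mathbb Z_{\ge0},\ \textstyle\sum_in_i=N\Big\}.$$

By strict concavity of the square root, every nontrivial convex combination $\mathbf x$ of points of $X$ has $\sum_i\sqrt{x_i}>N$. In particular, each $\boldsymbol\xi\in X$ is a vertex of $\operatorname{conv}X$. So there is an affine function $g_{\boldsymbol\xi}$ that is $0$ at $\boldsymbol\xi$ and at least $1$ on the rest of $X$.

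Identify $\mathbb R^{m-1}$ with the pairs $(\mathbf x,\mathbf u)\in\mathbb R^{m-h}\times\mathbb R^h$ such that $\sum_lu_l=1$. Let $Q$ be the polytope where $\mathbf x\in\operatorname{conv}X$ and $\mathbf u\ge0$. We take the following functions:

1. $N+1$ copies of each function $f$ in a finite description of $Q$ by inequalities $f\le0$;
2. $x_i-a^2$, for $i\in[m-h]$ and $a\in\{0,\dots,N-1\}$;
3. $u_l-g_{\boldsymbol\xi}(\mathbf x)$, for $l\in[h]$ and $\boldsymbol\xi\in X$.

Outside $Q$, at least $N+1$ functions of the first kind are positive. Inside $Q$, exactly $\sum_i\lceil\sqrt{x_i}\rceil$ functions of the second kind are positive. This number is at least $N+1$ unless $\mathbf x\in X$. If $\mathbf x=\boldsymbol\xi\in X$, the number is $N$, and some function $u_l-g_{\boldsymbol\xi}$ is positive as well.

At the point $(\boldsymbol\xi,\mathbf e_l)$, the only positive function of the third kind is the one indexed by $(l,\boldsymbol\xi)$. So all $h\binom{N+m-h-1}N$ functions of this kind are essential. The ratio of this number to $\binom{m+N}{N+1}$ is

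$$\frac{h(N+1)}{m+N}\prod_{i=1}^h\frac{m-i}{N+m-i}\ \ge\ \frac14\,e^{-2hN/m}\ \ge\ \frac{e^{-3}}4\ >\ \frac1{81},$$

where we used $hN\le3m/2$. ∎

*Proof of the lower bound in Theorem 2(a).* Identify the affine hull of $\Delta$ with $\mathbb R^{m-1}$ so that $\Delta$ contains $Q$. For each function $f$ in Lemma 4, create a feature with $\mathbf p\cdot\mathbf a=\frac12+\kappa f(\mathbf p)$. Here $\kappa>0$ is small enough that all entries lie in $[0,1]$.

By Eq. (2) and compactness, the margin exceeds $1/2$ after any $N$ deletions. Suppose that an essential function is not selected. Take a point of $Q$ that witnesses it, and delete the other $N$ functions that are positive there. The margin of the selection is then at most $1/2$. ∎

### 4.3. Positive Spanning Sets

A finite multiset of vectors in $\mathbb R^d$ is *positively $k$-spanning* if every nonzero $\mathbf p$ has positive inner product with at least $k$ of them. It is *minimal* if no vector can be removed without losing this property.

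**Corollary 1.** *For $2\le k\le d$, the largest size of a minimal positively $k$-spanning multiset in $\mathbb R^d$ lies between $\frac1{81}\binom{d+k-1}k$ and $4\binom{d+k-1}k$.*

*Proof.* For the lower bound, apply Lemma 4 with $m=d$ and $N=k-1$. Represent each function by a vector acting on the hyperplane $\mathbf p\cdot\mathbf 1=1$, and add $k$ copies of $-\mathbf 1$. This handles every $\mathbf p$ with $\mathbf p\cdot\mathbf 1\ne0$. If $\mathbf p\ne0$ and $\mathbf p\cdot\mathbf 1=0$, then some function describing the bounded set $Q$ increases in direction $\mathbf p$, and this function has $k$ copies. So the multiset is positively $k$-spanning. Any minimal positively $k$-spanning part of it contains all the essential vectors.

For the upper bound, take a minimal multiset. Each vector in it has a witness $\mathbf p$ at which that vector and exactly $k-1$ others are positive. Choose $\mathbf c$ orthogonal to no witness, and rescale each witness to lie on one of the two hyperplanes $\mathbf c\cdot\mathbf p=\pm1$.

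Fix one of these hyperplanes. By Helly's theorem, every set $D$ of at most $k-1$ vectors is disjoint from a set $B$ of at most $d$ vectors, such that at each point of the hyperplane some vector of $B$ is positive. Go through the sets $D$, and record $(B,D)$ whenever $D$ meets every previously recorded $B$. Every $D$ is then disjoint from some recorded $B$. So every vector whose witness lies on this hyperplane belongs to a recorded $B$. By Lemma 3, the two hyperplanes together account for at most $2\binom{d+k}k\le4\binom{d+k-1}k$ vectors. ∎

## 5. Conclusions

When a linear classifier may adapt to the missing features, the regularizer governs how many features must be kept. For $q\ge2$, which includes the $L_\infty$ regularizer of Dekel and Shamir, $\tilde O(Nm)$ rescaled features preserve the margin under every deletion up to any fixed factor greater than one. For $q<2$ the worst-case number is superlinear in $m$ once $N\ge r/2$, and at $q=1$ it is exponential in $N$ for $N\le m/8$.

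Several questions remain. Our bounds concern the hard margin on a sample, with equal deletion costs, and we have not addressed the running time of finding a selection. For $1<q<2$, the range $N<r/2$ is unresolved. For $q=1$ and fixed $N$ and $t>1$, our bounds are $\Omega(m^N)$ and $O(m^{N+1})$. For large $t$, the exponents in parts (b) and (c) of Thm. 2 differ by a factor of order $\log t$. It would also be interesting to learn whether a soft margin changes the location of the transition.
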